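# Sharp Delay Exponents for Asynchronous Negotiation in Peer-to-Peer Electricity Markets with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In an asynchronous peer-to-peer (P2P) electricity market, the active agents renegotiate while all trades with idle agents stay frozen. Guo et al. proposed such a market, with one iteration per period and with every pair of agents meeting within $\tau$ periods. We ask how much can be gained by negotiating to completion and by tuning the penalty on changing a trade. We consider fully connected markets with quadratic costs and non-binding power limits, and measure regret relative to the squared path variation of the optimum. When the quadratic coefficients are constant in time and have bounded ratios, the worst-case regret in large markets is of order exactly $\tau^{3/2}$ without a penalty and $\tau^{5/4}$ with the best one. No linear, anonymous, memoryless rule improves on $\tau^{5/4}$. The original algorithm, with equal penalty factors of at least 4, obeys the same lower bound up to a logarithmic factor in markets of a suitable size. If the quadratic coefficients may vary by a factor of two, every mechanism that exhausts the gains from trade among the active agents has worst-case regret $\exp(\Omega(\sqrt\tau))$ in large markets, even though the optimum never moves. A rule that uses a common clock attains order $\tau$ in both settings.**

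***Index Terms*—Real-time P2P markets, asynchronous negotiation, non-stationary regret, lower bounds, clique gossip.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N,\ T,\ \tau$ | Number of agents, number of periods, maximal delay |
| $\mathcal A_t$ | Agents active in period $t$ |
| $NC,\ R$ | Net cost and regret |
| $E,\ E^*,\ e$ | Traded power, its optimal value, and their difference |
| $w,\ \kappa$ | Supply slope and its upper bound |
| $p$ | Marginal cost minus the optimal price |
| $\eta,\ \rho,\ \upsilon$ | Penalty factors and forgetting factor |
| $\gamma$ | Normalized penalty $\eta/N$ |
| $V$ | Path variation of the optimum |
| $c,\ C$ | Positive absolute constants, which may change between lines |

## I. INTRODUCTION

Distributed energy resources have brought many small participants into electricity trading, and P2P markets allow them to contract directly. In real time, such a market cannot wait until everybody is available. Building on their synchronous design [2], Guo et al. [1] let the active agents perform one iteration of the alternating direction method of multipliers (ADMM) per period, and freeze all other trades. Their stated regret bound has a leading term of order $N^2\upsilon^{-\tau}\sqrt T$, and no lower bound accompanies it. Other work on asynchronous P2P markets concerns communication delays [3] and operator splitting [4].

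The single iteration in [1] is a concession to computing time. Two improvements therefore suggest themselves: let the active agents finish their negotiation, and choose the penalty optimally. This paper determines what they achieve.

The closest earlier results concern averaging. For identical agents, a completed negotiation without a penalty averages the marginal costs of the active set. This is clique gossip [5], whose randomized version is analyzed in [6]. Under deterministic activation, the convergence time of Nedić et al. [7] specializes to $O(N^3\tau)$. Bounds independent of $N$ come from products of projections: [8, Theorem 1.3] yields $O(\tau^3)$, and a direct Cauchy–Schwarz argument yields $O(\tau^2)$. General bounds for cyclic methods are tight on general instances [8], [10]. We show that the correct order in the market is $\tau^{3/2}$, and we also find the order for every positive penalty. Table I summarizes the results.

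**TABLE I:** Worst-case $R(T)/V^2$ over all $N$ and $T$, under Assumption 1 with a fixed $\kappa\ge2$

| Mechanism | Fixed slopes | Varying slopes |
|---|---|---|
| Completed negotiation, $\eta=0$ | $\Theta(\tau^{3/2})$ | $\exp(\Omega(\sqrt\tau))$ |
| Completed negotiation, best $\eta$ | $\Theta(\tau^{5/4})$ | $\Omega(\tau^2/\log^3\tau)$ |
| Any memoryless linear rule | $\Omega(\tau^{5/4})$ | $\Omega(\tau^{5/4})$ |
| ADMM of [1], $\rho=\eta\ge4$ | $\Omega(\tau^{5/4}/\log^{1/4}\tau)$ | $\Omega(\tau^{5/4}/\log^{1/4}\tau)$ |
| Clocked mechanism | $\Theta(\tau)$ | $\Theta(\tau)$ |

For fully connected quadratic markets with non-binding limits, the contributions are the following.

- For fixed slopes, we prove matching bounds for every penalty, with active sets of arbitrary size. The main difficulty is to remove $N$, because many agents can gather at one price and be rearranged there almost for free. We count the agents that pass through a moving price gate which avoids these crowds.
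- We show that $\tau^{5/4}$ is a barrier for all memoryless linear rules. Up to a logarithmic factor, it is also a barrier for the algorithm of [1] with $\rho=\eta\ge4$.
- For varying slopes, we show that efficient trade among the active agents is incompatible with regret polynomial in $N$ and $\tau$.

Several ingredients are borrowed. Slowly rotating projections in a plane are a classical slow example, see [9]. Exponential slowdowns caused by time-varying weights are known under weaker connectivity assumptions [11], [12]. The gate is selected as in isotonic regression [15], its stability follows the argument of [16], and the integration over price levels follows Maz'ya's truncation method [17]. The clocked mechanism combines center-free allocation [13] with a synchronizer [14], and serves only as a benchmark.

Section II gives the model and Section III the mechanisms. Section IV states the results, Section V evaluates an example, and Section VI concludes. The proofs are in the appendices.

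## II. REAL-TIME P2P ELECTRICITY MARKET MODEL

### A. Peer-to-Peer Trading

There are $N\ge2$ prosumers, and any two may trade, as in the simulations of [1]. Trades start at $E_{nm,0}=0$ and satisfy

$$E_{nm,t}=-E_{mn,t},\qquad E_{n,t}=\sum_{m\ne n}E_{nm,t}. \tag{1}$$

The trade between $n$ and $m$ can change in period $t$ only if both belong to $\mathcal A_t$. We then say that they *meet*. The net cost of agent $n$ is

$$NC_{n,t}(x)=\frac{x^2}{2w_{n,t}}+b_{n,t}x, \tag{2}$$

where $w_{n,t}$ is the slope of its supply curve.

### B. Social Welfare and Regret

Let $E_t^*\in\mathbb R^N$ minimize the total cost in period $t$ subject to $\sum_nE_n=0$. All marginal costs at $E_t^*$ equal a common price. Put $e_t=E_t-E_t^*$ and $E_0^*=0$. Since $\sum_ne_{n,t}=0$, the regret of [1] and the path variation are

$$R(T)=\sum_{t=1}^T\sum_n\frac{e_{n,t}^2}{2w_{n,t}},\qquad V=\sum_{t=1}^T|E_t^*-E_{t-1}^*|, \tag{3}$$

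where $|\cdot|$ is the Euclidean norm. In terms of the constants of [1], $V\le N(N-1)(\sqrt{D_1}+P)$. We call $p_n=e_n/w_n$ the *price* of agent $n$. It is the agent's marginal cost measured from the optimal price.

## III. ASYNCHRONOUS NEGOTIATION MECHANISMS

Within a period we omit $t$, and a prime marks values after trading.

### A. Completed Negotiation

The active agents solve problem (9) of [1], restricted to the pairs that meet. That is, they choose antisymmetric increments $\xi_{nm}$ to minimize

$$\sum_{n\in\mathcal A}NC_n\Big(E_n+\sum_{m\in\mathcal A}\xi_{nm}\Big)+\eta\sum_{\{n,m\}\subseteq\mathcal A}\xi_{nm}^2,\qquad\eta\ge0. \tag{4}$$

Optimality means $p_n'-p_m'+2\eta\xi_{nm}=0$. Sum this over $m\in\mathcal A$, and let $\mu$ be the average of the new prices in $\mathcal A$. Then, for $n\in\mathcal A$,

$$p_n'=p_n+\theta_n(\mu-p_n),\qquad\theta_n=\frac{|\mathcal A|}{|\mathcal A|+2\eta w_n},\qquad\sum_{n\in\mathcal A}w_n\theta_n(\mu-p_n)=0. \tag{5}$$

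The last equation is power balance, and it determines $\mu$.

### B. Memoryless Linear Rules

Suppose that $w\equiv1$. A *memoryless linear rule* changes the net positions of the active agents by a linear function of their current marginal costs. The function depends only on $|\mathcal A|$ and is anonymous, meaning that it commutes with relabeling. Power balance then forces

$$p_n'=p_n+\theta(|\mathcal A|)(\bar p-p_n), \tag{6}$$

where $\bar p$ is the average over $\mathcal A$. The real function $\theta(\cdot)$ is arbitrary and may depend on $N$ and $\tau$. Completed negotiation is one such rule.

### C. Single-Iteration ADMM

With non-binding limits, the algorithm (12)–(15) of [1] is as follows. Let $\bar t_n$ be the previous active period of agent $n$, or 0 if there is none. An active agent revises its offers $\tilde E_{nm}$ to the other active agents so as to minimize

$$\sum_{l=\bar t_n+1}^t\upsilon^{t-l}NC_{n,l}\Big(\sum_{m\ne n}\tilde E'_{nm}\Big)+\sum_{m\in\mathcal A\setminus\{n\}}\Big[-\lambda_{nm}\tilde E'_{nm}+\frac\rho2(\tilde E'_{nm}-E_{nm})^2+\frac\eta2(\tilde E'_{nm}-\tilde E_{nm})^2\Big]. \tag{7}$$

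Each pair that meets then trades $E'_{nm}=(\tilde E'_{nm}-\tilde E'_{mn})/2$. Its mismatch is $D'_{nm}=(\tilde E'_{nm}+\tilde E'_{mn})/2$, and it sets $\lambda'_{nm}=\lambda_{nm}-\rho D'_{nm}$. All variables start at zero.

### D. Clocked Mechanism

Time is divided into windows of $\tau$ periods. Let $w_n$ and $p_n$ be the values of agent $n$ in the first period of a window, before trading. Each pair trades only at its first meeting in the window, when it adds

$$\xi_{nm}=\frac{w_nw_m(p_m-p_n)}{\kappa N}. \tag{8}$$

Only differences of marginal costs enter (8), so the optimal price is not needed.

## IV. MARKET ANALYSIS

### A. Regret Analysis

**Assumption 1.**

*(a) Costs have the form (2), with $1\le w_{n,t}\le\kappa$ and arbitrary $b_{n,t}$.*

*(b) Power limits do not bind, and are omitted.*

*(c) Every pair of agents meets in every $\tau$ consecutive periods, where $\tau\ge2$.*

The lower bound in (a) is a choice of units. Part (c) is Assumption 1(g) of [1] for a fully connected market. Read literally, that assumption also makes everybody active in period 1. Any of our examples can be preceded by such a period with $b=0$, which changes neither the accumulated regret nor $V$.

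Slopes are *fixed* if $w_{n,t}$ does not depend on $t$. For a given mechanism and given $N,\tau,\kappa$, let $\mathcal R_{\rm fix}$ be the supremum of $R(T)/V^2$ over all horizons, activation schedules and costs with fixed slopes and $V>0$. Define $\mathcal R_{\rm var}$ in the same way, allowing the slopes to vary. Assumption 1 is in force throughout. Put

$$\gamma=\eta/N,\qquad\Psi=\min\big\{N,\ \tau^{1/2},\ (\tau/\gamma)^{1/3}\big\}, \tag{9}$$

where division by zero gives $+\infty$.

**Theorem 1.** *Completed negotiation satisfies*

$$c\,\tau(\gamma+\Psi)\le\mathcal R_{\rm fix}\le C\kappa^2\,\tau(\gamma+\Psi). \tag{10}$$

*The upper bound holds for all $N$. The lower bound holds when $N$ is a power of two, already for constant costs with $w\equiv1$. For $\eta=0$, moreover, $\mathcal R_{\rm fix}\le C\tau^{3/2}$ for all $N$ and $\kappa$.*

*Proof.* See Appendices A and B. □

A large penalty slows every adjustment, which gives the term $\gamma$. A small penalty allows a schedule in which agents meet only when their prices are already close, which gives the term $\Psi$. For $N\ge\tau^{1/4}$, the two terms balance at $\eta=N\tau^{1/4}$, with order $\tau^{5/4}$. Other ways of damping the trades do not help.

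**Theorem 2.** *If $N$ is a power of two, every memoryless linear rule has $\mathcal R_{\rm fix}\ge c\,\tau\min\{N,\tau^{1/4}\}$. Completed negotiation attains this order, up to a factor $C\kappa^2$, with $\eta=0$ or $\eta=N\tau^{1/4}$.*

*Proof.* See Appendix B. □

The algorithm of [1] carries offers and multipliers from one period to the next, so it needs a separate argument.

**Theorem 3.** *Let $N\ge C$ and $\tau\ge CN^4\log N$. For every $\upsilon\in[0,1]$ and $\rho=\eta\ge4$, there is a market with constant costs and $w\equiv1$ in which single-iteration ADMM has*

$$R(T)\ge c\,TV^2>0\qquad\text{for all }1\le T\le\lfloor N/8\rfloor\tau.$$

*Proof.* See Appendix C. □

Taking $N$ of order $(\tau/\log\tau)^{1/4}$ gives the entry in Table I. The choice $\rho=\eta=\sqrt T$ made in [1] is covered.

When slopes vary, the quantity $\Psi$ moves into the exponent.

**Theorem 4.** *Let $N$ be a power of two and $\kappa\ge2$. Completed negotiation satisfies*

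$$\mathcal R_{\rm var}\ge c\,\tau\big(\gamma+\exp(c\Psi)\big). \tag{11}$$

*This holds with a constant optimum and with slopes in $\{1,2\}$, each changing at most twice per $\tau$ periods. If $N\ge C\log\tau$, every penalty therefore gives $\mathcal R_{\rm var}\ge c\tau^2/\log^3\tau$. Conversely, for all $N$ and $\kappa$, the penalty $\eta=N\tau$ gives $\mathcal R_{\rm var}\le3\kappa^2N\tau^2$.*

*Proof.* See Appendix D. □

**Proposition 1.** *Every mechanism has $\mathcal R_{\rm fix}\ge(\tau-1)/2$. The clocked mechanism has $\mathcal R_{\rm var}\le8\kappa^2\tau$.*

*Proof.* See Appendix E. □

### B. Efficiency and Freedom to Recontract

Call a mechanism *recontracting-proof* if, after every period, the active agents cannot lower their total current cost by trading further among themselves. This is a natural requirement when agents are free to contract directly. By strict convexity, it forces the net positions given by (4) with $\eta=0$, whatever memory or information the mechanism uses.

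**Corollary 1.** *Let $N\ge\sqrt\tau$ be a power of two. Every recontracting-proof mechanism has $\mathcal R_{\rm fix}=\Theta(\tau^{3/2})$. If $\kappa\ge2$, it also has $\mathcal R_{\rm var}\ge c\exp(c\sqrt\tau)$.*

To reach the order $\tau$ of Proposition 1, a mechanism must therefore sometimes leave profitable trades among the active agents unmade.

## V. ILLUSTRATIVE EXAMPLE

Take $w\equiv1$, $b_n=\cos(2\pi n/N)$ and $\eta=0$. Let one pair meet per period, in the round-robin order of Appendix B, so that $\tau=N(N-1)/2$. That appendix shows that each cycle multiplies the price vector by $-\cos^N(\pi/N)$. Table II evaluates this formula.

**TABLE II:** Share of the welfare loss that remains after every pair has cleared once

| $N$ | $\tau$ | Completed negotiation | Clocked mechanism ($\kappa=1$) |
|---|---|---|---|
| 16 | 120 | 0.54 | 0 |
| 64 | 2016 | 0.86 | 0 |
| 256 | 32640 | 0.96 | 0 |

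With five-minute periods, the middle row corresponds to one week. The example does not rely on large trades. Prices stay in $[-1,1]$, and the increments of each trade alternate in sign and shrink, so power limits of $\pm2$ are respected.

## VI. CONCLUSION

In fully connected quadratic markets with fixed slopes, completed negotiation has delay exponent $3/2$ without a penalty and $5/4$ with the best one. The latter is optimal among memoryless linear rules. With varying slopes, the regret of unrestricted recontracting can be exponential in $\sqrt\tau$. A common clock removes these losses.

The results concern worst-case schedules and non-binding limits. They do not describe independent random activation, sparse trading graphs or non-quadratic costs. Theorem 3 is only a lower bound, and we do not claim that the exponent in (11) is sharp.

## APPENDIX A
## PROOF OF THE UPPER BOUNDS IN THEOREM 1

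Write $w(B)=\sum_{n\in B}w_n$, $W=\sum_nw_n$ and $\|x\|^2=\sum_nw_nx_n^2$. Let $\Pi_t$ be the linear map (5) in period $t$. Let $k$ be the least positive integer such that

$$k>2W\qquad\text{or}\qquad\frac{8\tau}{k^2}\min\Big\{1,\frac{2W}{k\eta}\Big\}\le2^{-10}. \tag{12}$$

Since $N\le W\le\kappa N$, we have $k\le1+C\kappa\Psi$. We also have $k\le C\sqrt\tau$.

**Lemma 1.** *Let $\sum_nw_np_{n,0}=0$ and $p_t=\Pi_tp_{t-1}$ for $t=1,\dots,\tau$. Suppose that every pair meets in these periods. Then $Q=\|p_0\|^2-\|p_\tau\|^2$ satisfies*

$$\|p_0\|^2\le C(k+\kappa^2\gamma)\,Q.$$

*Proof.* The plan is to show that prices cannot travel far unless $Q$ is large. If they do not travel far, then many pairs meet at different prices, and $Q$ is large again.

*1) Dissipation at each price level.* The map (5) conserves $\sum_nw_np_n$. Hence

$$q_t:=\|p_{t-1}\|^2-\|p_t\|^2=\sum_{n\in\mathcal A_t}w_n\big[(p_{n,t-1}-\mu_t)^2-(p_{n,t}-\mu_t)^2\big]\ge\sum_{n\in\mathcal A_t}w_n\theta_n(p_{n,t-1}-\mu_t)^2. \tag{13}$$

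If $\mathcal A_t$ is empty, $\mu_t$ is arbitrary. Define

$$U_t(y)=\sum_nw_n(p_{n,t}-y)_+,\qquad\Delta_t=U_{t-1}-U_t,\qquad\Delta=\sum_{t=1}^\tau\Delta_t.$$

Let $I_{n,t}$ be the interval between $p_{n,t-1}$ and $p_{n,t}$. Prices move toward $\mu_t$ without passing it. Together with conservation, this gives

$$\Delta_t(y)=\begin{cases}\sum_nw_n\,\mathrm{length}\big(I_{n,t}\cap[y,\infty)\big),&y\ge\mu_t,\\[2pt]\sum_nw_n\,\mathrm{length}\big(I_{n,t}\cap(-\infty,y]\big),&y\le\mu_t.\end{cases} \tag{14}$$

In particular, $\Delta_t\ge0$, $\int\Delta_t=q_t/2$ and $\int\Delta=Q/2$.

The *range* of agent $n$ is the smallest interval containing $p_{n,0},\dots,p_{n,\tau}$. Fix $r>0$, and let $X(r)$ be the total weight of the agents whose range contains $[r,9r/8]$. Steps 2–4 bound $X(r)$.

*2) A moving gate.* Put $M=\min\{W,\,2U_0(r/2)/r\}$. Since $U_t\le U_0$, the agents with price at least $r$ have total weight at most $M$ at all times. If $M=0$, then $X(r)=0$. Assume that $M>0$, and put

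$$\delta=\frac r{8(4k+1)},\qquad g_j=r+j\delta\quad(0\le j\le4k+1),\qquad u_j(x)=\min\Big\{1,\frac{(x-g_j)_+}\delta\Big\}.$$

For $1\le i\le k$, *gate $i$* is the interval $[g_{4i-2},g_{4i-1}]$. With $\beta=2M/k$, define for $0\le i\le k$

$$H_{i,t}=\sum_nw_nu_{4i}(p_{n,t}),\qquad G_{i,t}=H_{i,t}+i\beta.$$

Then $H_{i,t}$ is nonincreasing in $i$, $G_{0,t}\le M$ and $G_{k,t}\ge2M$.

Draw a single number $a$ uniformly from $[M,2M]$. Let $i_t$ be the least minimizer of $\sum_{l=0}^{i-1}(G_{l,t}-a)$ over $1\le i\le k$. Compare with the adjacent indices, and use the bounds on $G_{0,t}$ and $G_{k,t}$ at the ends. This shows that $i_t=i$ implies

$$G_{i-1,t}\le a\le G_{i,t},\qquad\text{and hence}\qquad H_{i-1,t}-H_{i,t}\le\beta. \tag{15}$$

Since $G_{i,t}-G_{i-1,t}\le\beta$, it also follows that $\Pr(i_t=i)\le2/k$.

Next we bound the motion of the gate. Put

$$d_{l,t}=|H_{l,t}-H_{l,t-1}|\le\big(\Delta_t(g_{4l})+\Delta_t(g_{4l+1})\big)/\delta.$$

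We claim that

$$\mathbb E|i_t-i_{t-1}|\le\frac1M\sum_{l=0}^kd_{l,t}. \tag{16}$$

For an arbitrary vector $G$, let $\iota(a)$ be the least minimizer above and $\psi(a)$ the minimum. Then $\psi'=-\iota$ almost everywhere, so $\int_M^{2M}\iota=\psi(M)-\psi(2M)$. Raising one coordinate of $G$ by $\varepsilon$ adds a nondecreasing function of $i$ to the objective, so it cannot increase $\iota(a)$. It also raises each value of $\psi$ by an amount in $[0,\varepsilon]$. Thus $\iota$ changes by at most $\varepsilon$ in $L^1[M,2M]$. Changing the coordinates one at a time proves (16).

Consider $s_{n,t}=u_{4i_t-2}(p_{n,t})$. For an agent counted in $X(r)$, it takes both the values 0 and 1. Therefore

$$X(r)\le\mathbb E\sum_{t=1}^\tau\sum_nw_n|s_{n,t}-s_{n,t-1}|.$$

We split each period into a change of prices at the old gate $i=i_{t-1}$, followed by a change of gate.

*3) Changing the prices.* Put $z_{i,t}=(\Delta_t(g_{4i-2})+\Delta_t(g_{4i-1}))/\delta$. The contribution of this change is

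$$F=\frac1\delta\sum_nw_n\,\mathrm{length}(I_{n,t}\cap\text{gate }i).$$

If $\mu_t$ lies outside the gate, (14) gives $F\le z_{i,t}$.

Suppose that $\mu_t$ lies in the gate. Let $B$ be the set of active agents whose old price is in $[g_{4i-3},g_{4i}]$, and call the other active agents *far*. By (15), $w(B)\le\beta$.

A far agent travels at least $\delta$ before it enters the gate. By (14), the far agents therefore contribute at most $z_{i,t}$ to $F$. Each of them also travels at least $\theta_n\delta$ outside the gate, so $\sum_{\rm far}w_n\theta_n\le z_{i,t}$.

An agent in $B$ travels at most $2\theta_n\delta$. Put $\bar\theta=|\mathcal A_t|/(|\mathcal A_t|+2\eta)$. Since $w_n\ge1$, we have $\theta_n\le\bar\theta\le w_n\theta_n$, so $B$ contributes at most $2\bar\theta w(B)$. There are two cases.

- If the number of far agents is at least $w(B)$, then $\bar\theta w(B)\le\sum_{\rm far}w_n\theta_n\le z_{i,t}$.
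- Otherwise $|\mathcal A_t|\le2w(B)\le2\beta$, and so $\bar\theta w(B)\le\beta\min\{1,\beta/\eta\}$.

Also, $B$ is empty if $\beta<1$. Put $h=0$ in that case, and $h=\beta\min\{1,\beta/\eta\}$ otherwise. We have shown that

$$F\le3z_{i,t}+2h\,\mathbf 1\{\mu_t\in\text{gate }i\}.$$

The gates are disjoint, and each is selected with probability at most $2/k$. Hence

$$\mathbb EF\le\frac6k\sum_{i=1}^kz_{i,t}+\frac{4h}k. \tag{17}$$

*4) Changing the gate.* Suppose that $i_t\ne i$, and let $j<j'$ be these two indices in order. The contribution is

$$\sum_nw_n\big(u_{4j-2}-u_{4j'-2}\big)(p_{n,t})\le H_{j-1,t}-H_{j',t}=G_{j-1,t}-G_{j',t}+(j'-j+1)\beta.$$

If $i=j$, then (15) gives $G_{i-1,t-1}\le a\le G_{j',t}$. If $i=j'$, it gives $G_{j-1,t}\le a\le G_{i,t-1}$. In both cases the contribution is at most $d_{i-1,t}+d_{i,t}+2\beta|i_t-i|$. By (16) and $\Pr(i_{t-1}=i)\le2/k$, its expectation is at most $(8/k)\sum_ld_{l,t}$.

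Add this to (17) and sum over $t$. The $z$ and $d$ terms involve disjoint grid points. Moreover, (12) and $M\le W$ give $4\tau h/k\le2^{-10}M$. Since $8/(k\delta)\le320/r$, we obtain

$$rX(r)\le320\sum_{j=0}^{4k+1}\Delta(g_j)+2^{-9}U_0(r/2). \tag{18}$$

*5) From crossings to ranges.* There are at most $6k$ grid points, and each has the form $c_jr$ with $c_j\ge1$ independent of $r$. Integrating (18) gives

$$\int_0^\infty rX(r)\,dr\le1920k\int_0^\infty\Delta+2^{-9}\sum_nw_n(p_{n,0})_+^2.$$

Let $J_n$ be the integral of $|r|$ over those $r\in\mathbb R$ for which both $r$ and $9r/8$ lie in the range of $n$. Apply the last inequality also to $-p$, for which $\Delta(y)$ becomes $\Delta(-y)$. Adding the two gives

$$\sum_nw_nJ_n\le960kQ+2^{-9}\|p_0\|^2.$$

Let the range of $n$ be $[x,y]$, with length $\ell_n$. If $x\ge0$, then $J_n\ge\frac12(8y/9-x)_+^2$ and $\ell_n=\frac98(8y/9-x)+x/8$. The case $y\le0$ is symmetric. If $x<0<y$, then $J_n=\frac{32}{81}(x^2+y^2)\ge\frac{16}{81}\ell_n^2$. In all cases $\ell_n\le3\sqrt{J_n}+|p_{n,0}|/8$. Therefore

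$$\|\ell\|\le93\sqrt{kQ}+\tfrac13\|p_0\|. \tag{19}$$

*6) Every pair meets.* Let $v_{nm}$ be the absolute price difference of $n$ and $m$ just before their first meeting. For any set $\mathcal A$ and any $\mu$,

$$\sum_{\{n,m\}\subseteq\mathcal A}w_nw_m(p_n-p_m)^2\le w(\mathcal A)\sum_{n\in\mathcal A}w_n(p_n-\mu)^2.$$

Since $w(\mathcal A_t)/\theta_n\le W+2\eta\kappa^2$, inequality (13) gives

$$\sum_{n<m}w_nw_mv_{nm}^2\le(W+2\eta\kappa^2)Q.$$

Now $W\|p_0\|^2=\sum_{n<m}w_nw_m(p_{n,0}-p_{m,0})^2$, and $|p_{n,0}-p_{m,0}|\le\ell_n+\ell_m+v_{nm}$. By Minkowski's inequality,

$$\|p_0\|\le\sqrt2\,\|\ell\|+\sqrt{(1+2\kappa^2\gamma)Q}.$$

Inserting (19) and using $\sqrt2/3<1/2$ proves the lemma. □

We now return to the market, where the optimum moves. Put $x_{n,s}=(E^*_{n,s-1}-E^*_{n,s})/w_n$. The vectors $x_s$ have weighted mean zero, and $\sum_s\|x_s\|\le V$. The prices after trading are $p_t=\sum_{s\le t}\Pi_t\cdots\Pi_sx_s$. Each $\Pi_t$ is nonexpansive by (13), and Lemma 1 applies to any $\tau$ consecutive factors. Hence

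$$\sqrt{2R(T)}\le\sum_s\Big(\sum_{t\ge s}\|\Pi_t\cdots\Pi_sx_s\|^2\Big)^{1/2}\le\sqrt{C\tau(k+\kappa^2\gamma)}\;V. \tag{20}$$

The two bounds on $k$, together with $\gamma+\Psi\ge1$, give both upper bounds in Theorem 1. □

## APPENDIX B
## PROOFS OF THE LOWER BOUND IN THEOREM 1 AND OF THEOREM 2

Here $w\equiv1$, and $b$ is constant in time with zero sum. Thus the initial prices are $b$, and $V=|b|$.

*The simultaneous schedule.* Let everybody be active at the multiples of $\tau$, and nobody otherwise. Every mechanism then has $R(\tau-1)=(\tau-1)V^2/2$. For completed negotiation, $\theta=1/(1+2\gamma)$, and so

$$\mathcal R_{\rm fix}\ge\frac{\tau-1}2\sum_{j\ge0}(1-\theta)^{2j}\ge\frac{\tau(1+2\gamma)}8. \tag{21}$$

*The round-robin schedule.* Let $k\ge16$ divide $N$, and let $K\binom k2\le\tau$. Split the agents into $k$ equal groups indexed by $\mathbb Z_k$, and take $b$ constant on each group.

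In round $j$, the pairs of distinct groups $\{a,a'\}$ with $a+a'\equiv j\pmod k$ are activated one after another. Each is active for a *block* of $K$ periods. A *cycle* consists of $k$ rounds, padded with idle periods to length $\tau$. Repeating the cycle satisfies Assumption 1(c).

**Lemma 2.** *Under (6), suppose that $\sigma=(1-\theta(2N/k))^K\in[0,1/2]$. Then $R(k\tau)\ge ck\tau V^2$ for some $b\ne0$.*

*Proof.* Put $\alpha=\pi/k$, and define

$$u_j(a)=\cos((2a-j)\alpha),\qquad v_j(a)=\sin((2a-j)\alpha).$$

The pairing $a\mapsto j-a$ preserves $u_j$ and negates $v_j$. Thus round $j$ fixes $u_j$ and multiplies $v_j$ by $\sigma$. From the basis $(u_{j-1},v_{j-1})$ to the basis $(u_j,v_j)$, its matrix is

$$\begin{pmatrix}\cos\alpha&\sin\alpha\\-\sigma\sin\alpha&\sigma\cos\alpha\end{pmatrix}.$$

The characteristic polynomial is $(z-1)(z-\sigma)+(1+\sigma)(1-\cos\alpha)z$. It is positive at $z=1$. At $z=1-2\alpha^2$ it is at most $-\alpha^2/4+4\alpha^4<0$. Hence there is an eigenvalue $z\in(1-2\alpha^2,1)$.

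Let $b$ be the corresponding combination of $u_0$ and $v_0$. After $k$ cycles, the norm of the price vector is $z^{k^2}V\ge cV$. The norm never increases, so it is at least $cV$ in each of these $k\tau$ periods. □

For $\sigma=0$ and $b=u_0$, the price vector after round $j$ is $\cos^j(\alpha)\,u_j$. Since $u_k=-u_0$, this gives the formula in Section V.

*Lower bound in Theorem 1.* If $\Psi<32$, then (21) suffices. Otherwise, let $k$ be the largest power of two not exceeding $\Psi/2$. Then $\theta(2N/k)=1/(1+\gamma k)$, so $K=\lceil1+\gamma k\rceil$ gives $0\le\sigma\le1/2$. Also

$$K\binom k2\le k^2+\gamma k^3/2\le\tau.$$

Lemma 2 yields $\mathcal R_{\rm fix}\ge c\tau\Psi$. Together with (21), this proves the bound. □

*Proof of Theorem 2.* Let $k$ be the largest power of two not exceeding $\min\{N,\tau^{1/4}\}$. If $k<16$, use the simultaneous schedule. Otherwise put $\zeta=|1-\theta(2N/k)|$.

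If $\zeta\le1-k^{-2}$, take the even number $K=k^2$ and apply Lemma 2.

If $\zeta>1-k^{-2}$, take $K=1$ and $b=u_0$. Each full or partial round is a symmetric map whose eigenvalues have modulus $1$ or $\zeta$. During the first $k$ cycles, the norm therefore stays above $(1-k^{-2})^{k^2}V\ge V/4$.

In both cases $R(k\tau)\ge ck\tau V^2$. Attainment follows from Theorem 1. □

## APPENDIX C
## PROOF OF THEOREM 3

Let $w\equiv1$ and $b_n=\cos(2\pi n/N)$, so that $V^2=N/2$. The marginal cost of agent $n$ at its offers is $\tilde p_n=p_n+\sum_mD_{nm}$. Since costs are constant, the first term of (7) is $f_nNC_n$, where $f_n=\sum_{l=\bar t_n+1}^t\upsilon^{t-l}\ge1$.

Suppose that exactly $n$ and $m$ are active, and omit the subscript $nm$. Optimality in (7) reads

$$f_n\tilde p_n'=\lambda-\rho D-2\rho(\tilde p_n'-\tilde p_n), \tag{22}$$

and likewise for $m$. Put $g=(f_n\tilde p_n'+f_m\tilde p_m')/2$. Subtracting and adding the two equations gives

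$$E'-E=\frac{f_m\tilde p_m'-f_n\tilde p_n'}{4\rho},\qquad\rho D'=\frac{\rho D+\lambda-g}2,\qquad\lambda'=\frac{\lambda-\rho D+g}2. \tag{23}$$

For any constant $\nu$, the vector $y=(\rho D,\lambda-\nu)$ therefore satisfies

$$|y'|\le\big(|y|+|g-\nu|\big)/\sqrt2. \tag{24}$$

*Case $\rho>N^2$.* In each cycle of length $\tau$, give every pair three consecutive periods with active sets $\{n\}$, $\{m\}$ and $\{n,m\}$. Nobody is active in the remaining periods. A solitary agent changes nothing, and $f_n,f_m\le2$ at every meeting.

Let $Y$ be the largest value of any $|\tilde p_n|$ during the first $\lfloor N/8\rfloor$ cycles. By (24) with $\nu=0$, every mismatch is at most $5Y/\rho$ in absolute value. By (23), a meeting changes a trade by at most $Y/\rho$. Each agent has at most $N^2/8$ meetings, so

$$|p_n-b_n|\le Y/8,\qquad Y\le1+Y/8+5Y/N.$$

For $N\ge16$, this gives $Y\le2$. Hence $|p|\ge V-\sqrt N/4\ge V/2$ in every period.

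*Case $4\le\rho\le N^2$.* Use the round-robin schedule with $k=N$ and $K=\lceil C_0N^2\log N\rceil$, where $C_0$ is a large absolute constant. Put $\varepsilon=N^{-6}$. We prove by induction that, between blocks of the first $N$ cycles,

$$|D_{nm}|\le\varepsilon,\qquad|\lambda_{nm}|\le4,\qquad|p_n|\le2\qquad\text{for all }n,m.$$

During a block of the pair $n,m$, the quantity $\nu=(\tilde p_n+\tilde p_m)/2-D$ is constant, and $|\nu|\le3$. By (22), the first period of the block changes $\tilde p_n$ and $\tilde p_m$ by at most $C$, whatever the values of $f_n$ and $f_m$. After that period, $|y|\le CN^2$.

In the later periods of the block, $f_n=f_m=1$. By (22), each of these periods divides $\tilde p_n-\tilde p_m$ by $1+1/(2\rho)$. Also $|g-\nu|=|D'|\le|y'|/4$, so (24) gives $|y'|\le0.86|y|$. At the end of the block, both $|y|$ and $|\tilde p_n-\tilde p_m|$ are thus at most $\varepsilon$.

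This restores the bounds on $D$ and $\lambda$, and it gives $|p_n-p_m|\le2N\varepsilon$. Since $p_n+p_m$ is conserved, the block averages the two prices up to an error of $N\varepsilon$.

Averaging is nonexpansive in the maximum norm, and there are at most $N^3$ blocks. Between blocks, $p$ is therefore within $N^{-2}$ in each coordinate of the trajectory of Appendix B with exact averaging and $b=u_0$. That trajectory has entries in $[-1,1]$, which completes the induction. It also has norm at least $cV$.

Only two coordinates change within a block. Hence $|p|^2\ge(cV-N^{-3/2})^2-8$ in every period. For large $N$, this is at least a constant multiple of $V^2$. □

## APPENDIX D
## PROOF OF THEOREM 4

*Lower bound.* By (21), it suffices to prove $\mathcal R_{\rm var}\ge c\tau\exp(c\Psi)$ when $\Psi$ exceeds a large constant. Let $k$ be the largest power of two not exceeding $\Psi/2$. Use the round-robin schedule with $K=\lceil3(1+2\gamma k)\rceil$. This is allowed because $K\binom k2\le2k^2+3\gamma k^3\le\tau$.

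Let $E^*$ equal $-1$ on group 0, $+1$ on group $k/2$, and zero elsewhere. Setting $b_{n,t}=-E_n^*/w_{n,t}$ makes $E^*$ optimal in every period, and $V^2=2N/k$.

Number the rounds $j=1,2,\dots$ across cycles. In round $j$, group $a$ has *phase* $\phi\equiv2a-j\pmod{2k}$, taken in $(-k,k]$, and *level* $|\phi|$. Partners have opposite phases, and groups at levels $0$ and $k$ are idle. Every phase decreases by one, modulo $2k$, from one round to the next.

Give a group slope 2 if $\phi\bmod k\in\{1,\dots,k/2-1\}$, and slope 1 otherwise. Keep the slopes unchanged during padding. Each slope then changes twice per cycle. In every pair at a level other than $k/2$, the group about to move away from level $k/2$ has slope 2, and its partner has slope 1.

A period in which groups $a$ and $a'$ meet conserves $e_a+e_{a'}$. By the optimality condition for (4), it multiplies $p_a-p_{a'}$ by

$$\Big(1+\frac{1/w_a+1/w_{a'}}{2\gamma k}\Big)^{-1}\le1-\frac1{1+2\gamma k}.$$

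A block therefore acts on $(e_a,e_{a'})$ as $\sigma I+(1-\sigma)S$, with $0\le\sigma\le\exp(-3)<1/10$. Here $S$ splits the sum in proportion to the slopes. This matrix is column-stochastic. Consequently, $e$ is the difference of the distributions of two random tokens, started in groups $0$ and $k/2$.

A token at a level strictly between $0$ and $k/2$ ends its block in the group of slope 2 with probability at least $\frac9{10}\cdot\frac23=\frac35$. Its level then decreases by one, and otherwise it increases by one. So $(3/2)^{\rm level}$ is a supermartingale on these levels. An excursion from level 1 reaches $k/2$ before $0$ with probability at most $(2/3)^{k/2-1}$.

Put $L=\lfloor\frac14(3/2)^{k/2-1}\rfloor$. The first token starts at level 1. By a union bound over its excursions, it stays below $k/2$ for $L$ rounds with probability at least $3/4$. Symmetrically, the second token stays above $k/2$ with probability at least $3/4$.

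Throughout these rounds, the sum of $e_a$ over the groups below level $k/2$ is thus at least $1/2$. Hence $\sum_ae_a^2\ge1/(4k)$, and every period contributes at least $V^2/(32k)$ to the regret. Therefore

$$\mathcal R_{\rm var}\ge\frac{\tau\lfloor L/k\rfloor}{32k}\ge c\,\tau\exp(c\Psi).$$

Now let $N\ge C\log\tau$. Either $\gamma\ge\tau/(C\log\tau)^3$, or $\Psi\ge\min\{C\log\tau,\sqrt\tau\}$. For $C$ large enough, (11) is at least $c\tau^2/\log^3\tau$ in both cases.

*Upper bound.* By (5), for $n\in\mathcal A$,

$$e_n'=(1-\theta_n)e_n+\frac{w_n\theta_n}{\sum_{l\in\mathcal A}w_l\theta_l}\sum_{m\in\mathcal A}\theta_me_m.$$

This map is column-stochastic. For $\eta=N\tau$, its diagonal entries are at least $1-1/(2\tau)$. The entry of a pair $n,m$ that meets is at least $\theta_m/(\kappa|\mathcal A|)\ge1/(3\kappa^2N\tau)$.

Every entry of a product over $\tau$ consecutive periods is therefore at least $1/(6\kappa^2N\tau)$. Such a product contracts the $\ell_1$ norm of zero-sum vectors by the factor $1-1/(6\kappa^2\tau)$. Repeat (20) for $e$ in the $\ell_1$ norm, and use $|x|\le|x|_1\le\sqrt N|x|$. This gives $2R(T)\le6\kappa^2N\tau^2V^2$. □

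## APPENDIX E
## PROOF OF PROPOSITION 1

The simultaneous schedule of Appendix B gives the lower bound.

For the upper bound, let window $i\ge0$ start in period $s_i$, and put $y_i=E_{s_i-1}-E^*_{s_i}$. With $y=y_i$, the increment (8) equals $(w_ny_m-w_my_n)/(\kappa N)$. Since $\sum_my_m=0$, a full window changes the net positions by $-Wy/(\kappa N)$, where $W=\sum_nw_n\in[N,\kappa N]$. Hence

$$|y_{i+1}|\le(1-1/\kappa)|y_i|+|E^*_{s_{i+1}}-E^*_{s_i}|,\qquad\text{and so}\qquad\sum_i|y_i|\le\kappa V.$$

Any subset of the increments in a window changes $E_n$ by at most $|y|_1/N+|y_n|$. It thus changes the vector of net positions by at most $2|y|$. If $V_i$ is the variation of the optimum inside window $i$, then $|e_t|\le3|y_i|+V_i$ throughout that window. Therefore

$$2R(T)\le\tau\Big(\sum_i(3|y_i|+V_i)\Big)^2\le16\kappa^2\tau V^2.\qquad\square$$
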